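# Implicit filtering for smooth multiobjective optimization with box constraints and bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocchi, Liuzzi, Papini and Sciandrone proved that the limit points of their multiobjective implicit filtering method are Pareto stationary when the objectives are continuously differentiable and evaluated exactly. We show that arbitrarily small noise can destroy this property, and we modify the method so that it tolerates any bounded noise. The new method evaluates only feasible points and needs neither the noise level nor any smoothness constant. For continuously differentiable objectives we bound the stationarity gap at every limit point. The bound vanishes without noise, and more generally when the noise decays faster than linearly at that point.

We also determine, up to absolute constants, the best gap attainable with $N$ evaluations. On the unit cube in $\mathbb R^n$, with $L$-Lipschitz gradients and noise level $\Delta$, it is $\sqrt{nL\Delta}\,(n/q)^{1/2}$ for deterministic methods and $\sqrt{nL\Delta}\,(n/q)^{1/4}$ for randomized ones, where $q=\min\{n,\log N\}$. This holds for $0<\Delta\le L\sqrt n$, for the class of objectives with range at most a given $B\ge Ln^{3/2}$, and for $N$ above a fixed polynomial in $n$, $B$, $1/\Delta$ and the number of objectives. The two versions of the new method attain these values.

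**Keywords:** multiobjective optimization, derivative-free optimization, implicit filtering, bounded noise, lower bounds

**AMS subject classification:** 90C29, 90C56, 65K05

## 1 Introduction

When conflicting objectives are computed by simulation, derivatives are usually unavailable and the function values are inexact. We consider the problem

$$\min_{x\in\mathcal F}\ F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

where $F$ is continuously differentiable and $\mathcal F$ is a box. A method can evaluate only a function $\tilde F$ that differs from $F$ by at most $\Delta$ in each component. The error need not be random, continuous or of zero mean.

For $\Delta=0$, Cocchi, Liuzzi, Papini and Sciandrone [8] combined implicit filtering [12, 15] with multiobjective steepest descent [11]. Their main result, [8, Theorem 1], states that every limit point of the resulting algorithm, MOIF, is Pareto stationary. Noise motivates their work, but they study it only numerically. The later complexity analyses [9, 19] also assume exact values.

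More is known for a single objective. The classical theory of implicit filtering gives stationarity when the noise on the stencil is asymptotically negligible compared with the stencil size [15]. With persistent noise and $L$-Lipschitz gradients, finite differences with a well-tuned step reach a gradient norm of order $\sqrt{nL\Delta}$ [2, 3].

Randomized smoothing tolerates more noise. Upper bounds, and lower bounds for polynomial budgets, are known for convex minimization [20, 22] and for second-order stationarity [14]. The smoothing estimates of [14] also yield a gradient norm of order $n^{1/4}\sqrt{L\Delta}$ for one unconstrained objective, if the smoothing radius is tuned to $L$ and $\Delta$. We therefore do not claim the exponent $1/4$ itself as new. Recent lower bounds address different questions, such as the number of evaluations under stochastic or no noise [23] and the cost of determinism for nonsmooth functions [10].

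Our aim is two-fold. First, we remove the exactness assumption from the theorem of [8]. This cannot be done for MOIF itself (Proposition 2). For a modified method, we bound the stationarity gap at every limit point in terms of the nearby noise and the modulus of continuity of the gradients (Theorem 1). For $\Delta=0$, this gives the conclusion of [8] under the same hypotheses.

Second, we determine how much accuracy noise permits for a given budget of evaluations. Theorem 3 gives the answer up to absolute constants, for every concave modulus of continuity. It requires an upper bound on the noise level, a large enough range of values in the problem class, and a budget above a polynomial threshold. To our knowledge, three features are new even for one objective:

- the sharp dependence on the budget;
- the lower bound for deterministic methods, which shows that randomization is necessary to reach the best accuracy when $\log N$ is small compared with $n$;
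- a method that attains the bounds with feasible evaluations only, without knowing the noise level or the modulus.

Several ingredients are borrowed. Restarting until no scale gives progress goes back to Gilmore and Kelley [12], and moving the centre of the stencil at random to Gupal [13]. Two-level designs and randomly signed Hadamard directions are used for gradient estimation in [5, 7]. Concentration of measure removes a dimension factor from a difference estimator in [21], and hides a function under noise in [14, 20, 22].

Section 2 collects preliminaries, and Section 3 shows the effect of noise on MOIF. Section 4 defines the new method, which is analyzed in Section 5. Section 6 proves the optimality of the bounds, and Section 7 contains concluding remarks. Two technical results are proved in the Appendix.

We conclude with some notation. The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $\mathbf 1$ is the vector of ones. We write $u\leqq v$ for the componentwise order and $u\circ v$ for the componentwise product.

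## 2 Preliminaries on multiobjective optimization

As in [8], stationarity is measured by

$$\theta(x)=\min_{y\in\mathcal F}\ \max_{1\le i\le m}\nabla f_i(x)^\top(y-x).$$

We call $|\theta(x)|$ the *stationarity gap*.

**Definition 1 (Pareto stationarity).** A point $x\in\mathcal F$ is Pareto stationary if no $y\in\mathcal F$ satisfies $\nabla f_i(x)^\top(y-x)<0$ for all $i$.

**Proposition 1** ([11]; see [8, Proposition 1]). *The function $\theta$ is continuous and nonpositive on $\mathcal F$. It vanishes exactly at the Pareto stationary points.*

Translating and rescaling the variables does not change $\theta$. We therefore take

$$\mathcal F=[0,1]^n,$$

and **all distances and gradients refer to these scaled variables**. The diameter of $\mathcal F$ is $\sqrt n$.

**Definition 2 (Modulus, local noise and range).** For $r>0$ and $x\in\mathcal F$, let

$$\omega(r)=\max\{\|\nabla f_i(y)-\nabla f_i(y')\|:\ 1\le i\le m,\ y,y'\in\mathcal F,\ \|y-y'\|\le r\},$$

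$$\Delta(x,r)=\sup\{\|\tilde F(y)-F(y)\|_\infty:\ y\in\mathcal F,\ \|y-x\|\le r\}.$$

Let $B$ be an upper bound on $\max_{\mathcal F}f_i-\min_{\mathcal F}f_i$ for all $i$.

Throughout, $F$ is continuously differentiable and $\|\tilde F-F\|_\infty\le\Delta<\infty$. Hence $\omega(r)\to0$ as $r\to0$, and $\Delta(x,r)\le\Delta$.

## 3 The algorithm MOIF in the presence of noise

Iteration $k$ of MOIF uses the stepsize $h=h_0\delta^k$ and two parameters $\gamma,\tau\in(0,1)$. From the current point $z$ it proceeds as follows.

1. As long as a feasible point $z\pm he_j$ lowers every objective by $\gamma h$, it moves there.
2. It solves the problem defining $\theta(z)$ with coordinate differences in place of gradients, obtaining a value $\theta_h$ and a direction $v$. The iteration ends if $\theta_h\ge-\tau h$.
3. It tries $\alpha=h,2h,4h,\dots$ while $z+\alpha v$ is feasible and lowers every objective by $\gamma\alpha|\theta_h|$. It keeps the last successful $\alpha$, or zero if there is none. The iteration ends if $\alpha|\theta_h|\le\tau h$. Otherwise it moves to $z+\alpha v$ and returns to step 1.

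The stepsize never increases, and noise can exploit this.

**Proposition 2.** *Let $n=1$, $x_0=0$, and take $h_0=1$, $\delta=1/2$, the values used in [8]. There is a $C^\infty$ map $F$ such that, for every $\Delta>0$, some noise of level at most $\Delta$ makes MOIF converge to a point with $|\theta|=1/2$.*

**Proof.** Let $F=(f,f)$, where $f$ is smooth, vanishes outside $(1/4,3/4)$, and satisfies $f(1/2)=0$ and $f'(1/2)=1$. Then $\theta(1/2)=-1/2$.

Take $\eta\in(0,\gamma)$ so small that the least integer $K$ with $\tau2^{-K}<\eta/2$ is at least $3$. Define $\tilde f=-\eta/2$ on $I=[1/2-2^{-K},1/2+2^{-K}]$, set $\tilde f(1)=0$, and let $\tilde f(x)=f(x)-\eta x$ elsewhere. The noise is at most $\eta+2^{-K}\max|f'|$, which tends to zero with $\eta$.

Iteration $0$ sees a zero difference and does not move. Let $k\ge1$ and $z=0$. Since $\tilde f(2^{-j})=-\eta2^{-j}$ for $j\ge1$, step 1 fails and step 2 gives $\theta_h=-\eta$ and $v=1$. If step 3 is reached, it gives $\alpha=1/2$. Thus the first move occurs at $k=K$ and leads to $1/2$. All later stencils lie in $I$, where $\tilde f$ is constant, so there is no further move. ∎

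## 4 Implicit filtering at all scales

We keep the linear programming direction of [8] and change three things:

- the method returns to the coarsest scale after each move;
- the stencil uses diagonal directions and may be randomized;
- the gradients are obtained by a minimax fit.

**Definition 3 (Sign set).** A set $S=-S\subseteq\{-1,1\}^n$ has *order* $q\in\{1,\dots,n\}$ if

$$\max_{s\in S}g^\top s\ \ge\ \sqrt{\frac q{6n}}\,\|g\|_1\qquad\text{for all }g\in\mathbb R^n. \tag{2}$$

Proposition 3 in the Appendix constructs sets $S_q$ of order $q$ with $|S_1|\le4n$ and $|S_q|\le2^{q+2}n^2$.

**Definition 4 (Stencil).** Let $z\in\mathcal F$ and $h\in(0,1]$. The cube $Q=z+h(\mathcal F-z)$ has side $h$, contains $z$ and lies in $\mathcal F$. Let $c$ be its centre. The stencil of order $q$ consists of the points

$$y^s=c+\tfrac h4(\xi+\zeta\circ s),\qquad s\in S_q .$$

In the *deterministic version*, $\xi=0$ and $\zeta=\mathbf 1$. In the *randomized version*, $\xi$ and $\zeta$ are drawn independently and uniformly from $[-1,1]^n$ and $\{-1,1\}^n$, afresh for each stencil.

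All stencil points belong to $Q$. In the randomized version, each $y^s$ is uniformly distributed on $Q$, because the variables $\xi_j+\zeta_js_j$ are independent and uniform on $[-2,2]$.

**Definition 5 (Approximated gradient).** The approximated gradient $g_i$ of $f_i$ is a solution of

$$\min_{g\in\mathbb R^n}\ \max_{s\in S_q}\left|\frac{\tilde f_i(y^s)-\tilde f_i(y^{-s})}{h/2}-g^\top(\zeta\circ s)\right|. \tag{3}$$

Problem (3) is a linear program. Ties in all linear programs are broken by a fixed rule.

> **Algorithm 1** AllScaleMOIF
>
> **Data:** $x_0\in\mathcal F$ and integers $1\le q_1\le q_2\le\dots\le n$
>
> **for** $k=1,2,\dots$ **do** $x_k=\mathtt{imsweep}(x_{k-1},k,q_k)$

> **Algorithm 2** $\mathtt{imsweep}(z,k,q)$
>
> 1. Set $j=0$.
> 2. Set $h=2^{-j}$. Build a stencil of order $q$ and compute $g_1,\dots,g_m$ by (3).
> 3. Compute $\hat y\in\arg\min_{y\in\mathcal F}\max_i g_i^\top(y-z)$, and set $z^+=z+h(\hat y-z)$.
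> 4. If $\tilde F(z^+)\leqq\tilde F(z)-2^{-k}\mathbf 1$, set $z=z^+$ and go to step 1.
> 5. If $j<k$, increase $j$ by one and go to step 2. Otherwise return $z$.

We call one execution of steps 2–4 a *trial*. It costs $|S_q|+1$ evaluations, all at feasible points.

**Remark 1.** The vectors $\tilde F(x_k)$ are componentwise nonincreasing. Hence $F(x_k)\leqq F(x_l)+2\Delta\mathbf 1$ whenever $k\ge l$. As in [8], no objective is sacrificed to the others, now up to the noise.

## 5 Convergence analysis

We first check that Algorithm 2 terminates.

**Lemma 1.** *Iteration $k$ ends after at most $\big((B+2\Delta)2^k+1\big)(k+1)$ trials. For each $j=0,\dots,k$, a trial from the point $x_k$ with $h=2^{-j}$ has been rejected during this iteration.*

**Proof.** Each accepted trial lowers $\tilde f_1$ by at least $2^{-k}$, and the range of $\tilde f_1$ is at most $B+2\Delta$. After each execution of step 1, at most $k+1$ trials are made before a move or a return. The return requires rejections at all $k+1$ scales from the same point. ∎

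Next we examine a rejected trial. Given $z$, $h$ and $Q$, put

$$R_i(y)=f_i(y)-\nabla f_i(z)^\top y .$$

The cube $Q$ is convex, contains $z$ and has diameter $h\sqrt n$. Thus $R_i$ is Lipschitz on $Q$ with constant $\omega(h\sqrt n)$. We call the stencil *$\lambda$-accurate* if

$$|R_i(y^s)-R_i(y^{-s})|\le2\lambda h\,\omega(h\sqrt n)\qquad\text{for all }i\text{ and }s. \tag{4}$$

Since $\|y^s-y^{-s}\|=h\sqrt n/2$, every stencil is $(\sqrt n/4)$-accurate.

**Lemma 2.** *Suppose that a trial of iteration $k$ from $z$ is rejected, and that its stencil has order $q$ and is $\lambda$-accurate. Let $r=h\sqrt n$, and let $\Delta_Q$ bound the noise on $Q$. Then*

$$|\theta(z)|\le\sqrt n\left[\Big(1+\frac{40\lambda}{\sqrt q}\Big)\omega(r)+\frac{42\sqrt{n/q}\,\Delta_Q+2^{-k}}r\right]. \tag{5}$$

**Proof.** We have $y^s-y^{-s}=\frac h2\,\zeta\circ s$. By (4), the objective of (3) at $g=\nabla f_i(z)$ is at most $4(\lambda\omega(r)+\Delta_Q/h)$. The same bound holds at the minimizer $g_i$. Subtracting, we get

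$$\max_{s\in S_q}\big|(g_i-\nabla f_i(z))^\top(\zeta\circ s)\big|\le8\big(\lambda\omega(r)+\Delta_Q/h\big).$$

Apply (2) to the vector $\zeta\circ(g_i-\nabla f_i(z))$. Since $8\sqrt6<20$,

$$\|g_i-\nabla f_i(z)\|_1\le E:=20\sqrt{n/q}\,\big(\lambda\omega(r)+\Delta_Q/h\big).$$

Every $y\in\mathcal F$ satisfies $\|y-z\|_\infty\le1$. Replacing the gradients by the $g_i$ therefore changes the objective defining $\theta(z)$ by at most $E$, and so

$$\max_i\nabla f_i(z)^\top(\hat y-z)\le\theta(z)+2E .$$

The point $z^+$ lies in $Q$. The Lipschitz bound on $R_i$ gives, for all $i$,

$$f_i(z^+)-f_i(z)\le h\big(\theta(z)+2E+\sqrt n\,\omega(r)\big).$$

Because the trial is rejected, the left-hand side exceeds $-2^{-k}-2\Delta_Q$ for some $i$. Hence

$$|\theta(z)|\le2E+\sqrt n\,\omega(r)+(2\Delta_Q+2^{-k})/h .$$

Substituting $1/h=\sqrt n/r$ and using $q\le n$ gives (5). ∎

Randomization improves the value of $\lambda$. For $N\ge3$, write

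$$q(N)=\min\{n,\log N\}.$$

**Lemma 3.** *Let $N\ge\max\{3,2m\}$. In the randomized version, with probability at least $1-1/N$, every stencil completed within the first $N$ evaluations is $\sqrt{q(N)}$-accurate.*

**Proof.** If $\log N\ge n$, the claim always holds. Otherwise let $\lambda=\sqrt{\log N}$.

We use Gaussian concentration [17]: if $G$ is a standard Gaussian vector and $\phi$ is $\ell$-Lipschitz, then

$$\mathbb P\big(|\phi(G)-\mathbb E\phi(G)|>t\big)\le2e^{-t^2/(2\ell^2)}.$$

The uniform law on $Q$ is the image of the Gaussian law under a map with Lipschitz constant $h/\sqrt{2\pi}$. This map applies the normal distribution function to each coordinate and then rescales. If $\bar R_i$ is the mean of $R_i$ on $Q$, a uniform point $y\in Q$ therefore satisfies

$$\mathbb P\big(|R_i(y)-\bar R_i|>\lambda h\,\omega(h\sqrt n)\big)\le2e^{-\pi\lambda^2}=2N^{-\pi}. \tag{6}$$

The point $z$, the scale $h$ and the positions of a stencil's evaluations in the run are all determined before $\xi$ and $\zeta$ are drawn. Thus (6) applies, conditionally on the past, to each stencil point.

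Take a union bound over the first $N$ evaluations and the $m$ objectives. The probability that any of these deviations occurs is at most $2mN^{1-\pi}\le1/N$. If none occurs, (4) follows from the triangle inequality. ∎

We can now state the main convergence theorem.

**Theorem 1.** *Let $F$ be continuously differentiable and let the noise be bounded. Let $\{x_k\}$ be produced by any run of either version of Algorithm 1, and let $\bar q=\lim_kq_k$. Then $\{x_k\}$ has limit points, and each limit point $\bar x$ satisfies*

$$|\theta(\bar x)|\le168\,\sqrt n\,\sqrt{\frac n{\bar q}}\ \inf_{0<r\le\sqrt n}\left\{\omega(r)+\frac{\Delta(\bar x,r)}r\right\}. \tag{7}$$

*In particular, $\bar x$ is Pareto stationary if $\liminf_{r\to0}\Delta(\bar x,r)/r=0$. Without noise, every limit point is Pareto stationary.*

**Proof.** By Lemma 1 the sequence is infinite, and it lies in the compact set $\mathcal F$. Consider a subsequence converging to $\bar x$. Fix $r\in(0,\sqrt n]$ and choose $h=2^{-j}$ with $r/4<h\sqrt n\le r/2$.

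For all large $k$ in the subsequence, we have $q_k=\bar q$, $k\ge j$ and $\|x_k-\bar x\|\le r/2$. By Lemma 1, a trial from $x_k$ at scale $h$ has been rejected. Its cube lies within distance $r$ of $\bar x$. Lemma 2 with $\lambda=\sqrt n/4$ gives

$$|\theta(x_k)|\le\sqrt n\left[11\sqrt{n/\bar q}\;\omega(r)+\frac{168\sqrt{n/\bar q}\;\Delta(\bar x,r)+4\cdot2^{-k}}r\right].$$

Pass to the limit using Proposition 1, and take the infimum over $r$. This proves (7). The remaining claims follow because $\omega(r)\to0$. ∎

The same lemmas give bounds after finitely many evaluations.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\kappa_k=\sqrt{n/q_k}$.*

*(i) In either version, for all $k\ge1$ and all $r\in[2^{-k}\sqrt n,\sqrt n]$,*

$$|\theta(x_k)|\le84\sqrt n\left[\kappa_k\,\omega(r)+\frac{\kappa_k\Delta+2^{-k}}r\right]. \tag{8}$$

*(ii) Let $N\ge\max\{3,2m\}$. In the randomized version, with probability at least $1-1/N$, every $x_k$, $k\ge1$, computed within the first $N$ evaluations satisfies, for the same values of $r$,*

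$$|\theta(x_k)|\le84\sqrt n\left[\Big(1+\sqrt{q(N)/q_k}\Big)\omega(r)+\frac{\kappa_k\Delta+2^{-k}}r\right]. \tag{9}$$

**Proof.** Some $j\in\{0,\dots,k\}$ satisfies $r/2<2^{-j}\sqrt n\le r$. Apply Lemma 2 to the rejected trial at this scale. Use $\lambda=\sqrt n/4$ for (i), and Lemma 3 for (ii). ∎

**Remark 2.** Small stencils already give most of the gain. With $q_k\equiv1$, each stencil has at most $4n$ points, and $x_k$ is computed within $N=O\big(n(1+B+\Delta)k2^k\big)$ evaluations. Suppose that $\omega(r)\le Lr$ and $N\ge2m$. Choose $r$ with $L\sqrt{q(N)}\,r^2=\sqrt n\Delta+2^{-k}$. If this $r$ lies in the admissible interval, (9) becomes

$$|\theta(x_k)|\le252\,q(N)^{1/4}\sqrt{nL\big(\sqrt n\Delta+2^{-k}\big)} .$$

Up to the logarithmic factor, the noise term is $n^{3/4}\sqrt{L\Delta}$. For comparison, a gradient error of order $\sqrt{nL\Delta}$, as in [2], gives the bound $n\sqrt{L\Delta}$ on the gap.

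## 6 Optimality of the bounds

Let $\bar\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\bar\omega(0)=0$ and $\bar\omega(r)>0$ for $r>0$. For $t>0$, let $r_t$ be the unique solution of $r\,\bar\omega(r)=t$, and put

$$\omega^*(t)=\bar\omega(r_t).$$

For example, $\bar\omega(r)=Lr$ gives $\omega^*(t)=\sqrt{Lt}$. Concavity implies

$$\bar\omega(t)\ge\bar\omega(r)\min\{t/r,1\}\qquad\text{for all }r,t>0. \tag{10}$$

Consider all pairs $(F,\tilde F)$ with modulus $\omega\le\bar\omega$, range at most $B$ and noise at most $\Delta$. Let $\mathcal E_{\rm det}(N)$ be the infimum of the numbers $\varepsilon$ with the following property: some deterministic method, using at most $N$ evaluations of $\tilde F$, returns $\hat x\in\mathcal F$ with $|\theta(\hat x)|\le\varepsilon$ for every such pair.

Define $\mathcal E_{\rm ran}(N)$ in the same way for randomized methods that succeed with probability at least $2/3$ on each pair. These methods may know $\bar\omega$, $B$ and $\Delta$, and they may evaluate infeasible points.

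**Theorem 3.** *Assume that $0<\Delta\le\bar\omega(\sqrt n)$ and $B\ge n\,\bar\omega(\sqrt n)$. Put*

$$K=mn(2+B)(1+1/\Delta),\qquad\kappa=\sqrt{n/q(N)} .$$

*Then, for all $N\ge K^{14}$,*

$$\frac1{144}\le\frac{\mathcal E_{\rm det}(N)}{\sqrt n\,\kappa\,\omega^*(\Delta)}\le588,\qquad\frac1{16}\le\frac{\mathcal E_{\rm ran}(N)}{\sqrt n\,\omega^*(\kappa\Delta)}\le672 .$$

*The lower bounds hold for all $N\ge3$. The upper bounds are attained by the last iterate computed within $N$ evaluations by the corresponding version of Algorithm 1, with $q_k=\min\{k,n\}$.*

For $\bar\omega(r)=Lr$, the two denominators are the quantities stated in the abstract. Since $1\le\kappa\le\sqrt n$, the assumption on $\Delta$ gives $r_\Delta\le r_{\kappa\Delta}\le\sqrt n$. The proof occupies the next three subsections.

### 6.1 The upper bounds

We have $\Delta\le B$ and $K\ge2$. By Lemma 1, the number of evaluations through iteration $k$ is at most

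$$1+\sum_{j=1}^k(3B2^j+1)(j+1)(2^{j+2}n^2+1)\le20(1+B)n^28^k\le K^78^k .$$

For $k=\lfloor\frac16\log_2N\rfloor$, this is at most $N$. The index $k$ of the last computed iterate is therefore at least $\lfloor\frac16\log_2N\rfloor$. Since $N\ge K^{14}$, it satisfies

$$2^k\ge K,\qquad k\ge\tfrac18\log N .$$

The second inequality gives $q_k\ge q(N)/8$, and hence $\kappa_k\le3\kappa$. The first gives $2^{-k}\le\Delta$. It also gives $2^{-k}\sqrt n\le r_\Delta$, because

$$\frac{\sqrt n}{r_\Delta}=\frac{\sqrt n\,\bar\omega(r_\Delta)}\Delta\le\frac B\Delta\le K .$$

Now (8) with $r=r_\Delta$ yields $|\theta(x_k)|\le84\cdot7\sqrt n\,\kappa\,\omega^*(\Delta)$. Likewise, (9) with $r=r_{\kappa\Delta}$ yields $|\theta(x_k)|\le84\cdot8\sqrt n\,\omega^*(\kappa\Delta)$ with probability at least $1-1/N$.

### 6.2 The lower bound for randomized methods

In both lower bounds we translate the box to $[-\frac12,\frac12]^n$ and take all $m$ objectives equal. We write $[t]_\Delta$ for the projection of $t$ onto $[-\Delta,\Delta]$.

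Let $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. Given $r\le\sqrt n$, put

$$\Lambda=\bar\omega(r),\qquad a=\frac r{4\sqrt n},\qquad A=\frac{\Lambda r}{16n},$$

and define

$$f_v(x)=A\sum_{j=1}^nH(x_j/a-v_j),\qquad v\in\{-1,1\}^n .$$

The partial derivatives of $f_v$ are bounded in absolute value by $\alpha=A/a=\Lambda/(4\sqrt n)$. Its gradient is Lipschitz with constant $A/a^2=\Lambda/r$. By (10), its modulus is at most $\bar\omega$. Its range on the box is at most $n\alpha\le B$.

If $v_jx_j\le0$, then $\partial_jf_v(x)=-v_j\alpha$. Moving each such coordinate to $v_j/2$ shows that

$$|\theta(x)|\ge\frac\alpha2\,\#\{j:\ v_jx_j\le0\}. \tag{11}$$

Let $\bar f$ be the average of the functions $f_v$. Since $H$ is $1$-Lipschitz,

$$f_v(x)-\bar f(x)=A\sum_jv_jb_j(x),\qquad|b_j(x)|\le1, \tag{12}$$

where the $b_j$ do not depend on $v$. Define the noisy function

$$\tilde f_v=f_v-[f_v-\bar f]_\Delta .$$

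It is within $\Delta$ of $f_v$, and it equals $\bar f$ wherever $|f_v-\bar f|\le\Delta$.

Now take $r=r_{\kappa\Delta}$, so that $\Delta/A=16\sqrt{n\,q(N)}$. Run the method with answers given by $\bar f$, and draw $v$ uniformly and independently of this run.

If $q(N)=n$, then (12) gives $|f_v-\bar f|\le\Delta$ everywhere. Otherwise, by Hoeffding's inequality, this bound fails at one of the $N$ evaluated points with probability at most $2N\cdot N^{-128}<1/8$. Thus, with probability at least $7/8$, the run on $\tilde f_v$ is the same as the run on $\bar f$.

The output $\hat x$ of the latter run is independent of $v$. With probability at least $1/2$, at least $n/2$ indices therefore satisfy $v_j\hat x_j\le0$. By (11), with probability at least $3/8$ the output on $\tilde f_v$ has gap at least

$$n\alpha/4=\sqrt n\,\omega^*(\kappa\Delta)/16 .$$

By averaging, this probability is at least $3/8>1/3$ for some fixed $v$. This proves the bound.

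### 6.3 The lower bound for deterministic methods

Let $r=r_\Delta$ and $\Lambda=\bar\omega(r)$, so that $\Lambda r=\Delta$.

**Case $\kappa<18$.** Use the family of Section 6.2 with this $r$. By (12), $|f_v-\bar f|\le An\le\Delta$ everywhere, so $\tilde f_v=\bar f$ for all $v$. Hence the output $\hat x$ does not depend on $v$. Choose $v$ with $v_j\hat x_j\le0$ for all $j$. Then (11) gives

$$|\theta(\hat x)|\ge\sqrt n\,\Lambda/8\ge\sqrt n\,\kappa\Lambda/144. \tag{13}$$

**Case $\kappa\ge18$.** Here $q(N)=\log N$. Put $\beta=3\sqrt{\log N}$, so that $\beta\le\sqrt n/6$.

Run the method, answering every evaluation with zero. Let $P$ consist of the evaluated points, the output $\hat x$ and the origin. For a uniform $v\in\{-1,1\}^n$ and a unit vector $u$, Hoeffding's inequality gives $\mathbb P(|v^\top u|>\beta)\le2N^{-9/2}$. The set $P$ has fewer than $(N+2)^2/2$ pairs, and $(N+2)^2<N^{9/2}$. Thus some $v$ satisfies

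$$|v^\top(y-y')|\le\beta\|y-y'\|\qquad\text{for all }y,y'\in P. \tag{14}$$

The linear function $v^\top x$ has slope $\sqrt n$, but on $P$ it agrees with a function of much smaller slope. Indeed, McShane's extension

$$e(x)=\min_{y\in P}\{v^\top y+\beta\|x-y\|\}$$

is $\beta$-Lipschitz and equals $v^\top x$ on $P$, by (14). Let $w$ be the smoothing of $e$ given by Proposition 4 in the Appendix, with $\mu=r/(2\beta)$. Define

$$f(x)=\frac\Lambda{2\beta}\big(v^\top x-w(x)\big).$$

The gradient of $f$ is Lipschitz with constant $\Lambda/(2\beta\mu)=\Lambda/r$. Since $\|\nabla w\|\le\beta$, any two gradients of $f$ differ by at most $\Lambda$. By (10), the modulus of $f$ is at most $\bar\omega$. Its range on the box is at most $\frac\Lambda{2\beta}(n+\beta\sqrt n)\le B$.

On $P$ we have

$$|f|\le\frac\Lambda{2\beta}\,\mu\beta^2=\frac\Delta4 .$$

The noisy function $\tilde f=f-[f]_\Delta$ therefore vanishes on $P$, and the method returns $\hat x$ when applied to it.

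Finally, (14) gives $|v^\top\hat x|\le\beta\sqrt n/2$. Using the vertex $-v/2$ in the definition of $\theta$, we obtain

$$\theta(\hat x)\le\frac\Lambda{2\beta}\Big(-\frac n2+\frac{\beta\sqrt n}2+\beta\sqrt n\Big)\le-\frac{\Lambda n}{8\beta}=-\frac{\sqrt n\,\kappa\Lambda}{24}.$$

This completes the proof of Theorem 3. ∎

**Remark 3.** Under the assumptions of Theorem 3, the bound for limit points is also sharp. With $\bar q=n$, inequality (7) gives $|\theta(\bar x)|\le336\sqrt n\,\omega^*(\Delta)$. The first inequality in (13) uses no restriction on the number of evaluations. Hence no rule that selects a point from the whole function $\tilde F$ can guarantee less than $\sqrt n\,\omega^*(\Delta)/8$.

## 7 Concluding remarks

We have extended the stationarity theorem of [8] from exact values to arbitrary bounded noise, for a modified algorithm. Under the assumptions of Theorem 3, the resulting accuracy is optimal up to absolute constants, among both deterministic and randomized methods. With Lipschitz gradients, randomization improves the attainable gap by a factor of order $(n/q(N))^{1/4}$.

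The results have some limitations. The schedule $q_k=\min\{k,n\}$ eventually uses stencils of size exponential in $n$. Theorem 3 shows that the accuracy it reaches in the limit cannot be guaranteed with a subexponential budget, and Remark 2 describes a cheap alternative. We have not optimized the constants or the threshold $K^{14}$, and we report no numerical experiments. Nonsmooth objectives, and the gains possible under higher-order smoothness, are not covered.

## 8 Appendix: technical results

The first result gives explicit sign sets. Sets with a comparable property are known from the theory of random polytopes [18]. The construction below combines the sample space of [1] with the fourth moment argument of [4].

**Proposition 3.** *For each $q\in\{1,\dots,n\}$ there is a sign set $S_q$ of order $q$ with $|S_q|\le2^{q+2}n^2$. For $q=1$ one can take $|S_1|\le4n$.*

**Proof.** For $q=1$, take the first $n$ columns of a Sylvester–Hadamard matrix of order $n'\in[n,2n)$. Let $S_1$ consist of the resulting rows and their negatives. The columns are orthogonal, so the average of $(g^\top s)^2$ over the rows is $\|g\|^2\ge\|g\|_1^2/n$. This gives (2).

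For general $q$, choose $d$ with $n<2^d\le2n$, and distinct nonzero elements $t_1,\dots,t_n$ of the field with $2^d$ elements. Let $a,b$ be independent uniform elements of this field, and set

$$u_j=(-1)^{\operatorname{Tr}(at_j+bt_j^3)} .$$

The random vector $u$ takes at most $4n^2$ values.

Its coordinates are four-wise independent uniform signs. Otherwise, some nonempty set of at most four indices would satisfy $\sum t_j=\sum t_j^3=0$. Squaring would give $\sum t_j^2=\sum t_j^4=0$, which contradicts the invertibility of a Vandermonde matrix.

Partition the coordinates into $q$ blocks of size at most $2n/q$. Let $S_q$ consist of all vectors obtained from a value of $u$ by changing the signs of any collection of blocks.

For a block $I$, the variable $X_I=\sum_{j\in I}g_ju_j$ satisfies $\mathbb EX_I^2=\|g_I\|^2$ and $\mathbb EX_I^4\le3\|g_I\|^4$. Hölder's inequality gives $\mathbb E|X_I|\ge\|g_I\|/\sqrt3$. Therefore

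$$\max_{s\in S_q}g^\top s=\max_u\sum_I|X_I|\ge\frac1{\sqrt3}\sum_I\|g_I\|\ge\sqrt{\frac q{6n}}\,\|g\|_1 .\qquad∎$$

The second result is the regularization of Lasry and Lions [16]. It matters here that its constants do not depend on $n$.

**Proposition 4.** *Let $e:\mathbb R^n\to\mathbb R$ be $\beta$-Lipschitz and let $\mu>0$. There is a differentiable, $\beta$-Lipschitz function $w$ such that $|w-e|\le\mu\beta^2$ and $\nabla w$ is $(1/\mu)$-Lipschitz.*

**Proof.** Define

$$u(x)=\inf_y\Big\{e(y)+\frac{\|x-y\|^2}{4\mu}\Big\},\qquad w(x)=\sup_y\Big\{u(y)-\frac{\|x-y\|^2}{2\mu}\Big\}.$$

The substitution $y=x+d$ shows that both functions are $\beta$-Lipschitz. It also shows that $e-\mu\beta^2\le u\le e$ and $u\le w\le u+\mu\beta^2/2$.

The function $w+\|\cdot\|^2/(2\mu)$ is a supremum of affine functions, so it is convex. Similarly, $u-\|\cdot\|^2/(4\mu)$ is concave. Moreover,

$$w(x)-\frac{\|x\|^2}{2\mu}=\sup_y\Big\{u(y)-\frac{\|y\|^2}{4\mu}-\frac{\|y-2x\|^2}{4\mu}\Big\}.$$

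The expression in braces is jointly concave in $(x,y)$, so the left-hand side is concave. Thus $w$ is both semiconvex and semiconcave with constant $1/\mu$. Such a function is differentiable with a $(1/\mu)$-Lipschitz gradient [6, Section 3.3]. ∎
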